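\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\OO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Exact controllability of a hinged rectangular plate\\
by one moving point force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hinged rectangular plate $\Omega$ is not exactly controllable in the
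energy space by finitely many fixed point forces. We prove that one moving
point force is enough. For every non-empty open set $\omega\subset\Omega$
and every $T>|\Omega|/2$, there is a $C^1$ path in $\omega$ such that the
states reached from rest by $L^2(0,T)$ forces carried along this path are
exactly the states of finite energy. If $T<|\Omega|/2$, no path of finite
length has this property. The path comes from a random construction and is
not explicit.
\end{abstract}

{\small\noindent{\bf Keywords}: Plate equation, Pointwise control, Moving
actuator, Exact controllability, Random matrices.\\
{\bf AMS Subject Classifications}: 93B05, 93B07, 74K20, 60B20.}

\section{Introduction}

This paper deals with the passage from internal to pointwise exact
controllability in two space dimensions. Let $\Omega=(0,L_1)\times(0,L_2)$
and consider the problem
\begin{gather}
\frac{\partial^2y}{\partial t^2}+\Delta^2y=v(t)\,\delta_{\gamma(t)}
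   \quad\text{in }\Omega\times(0,T),\label{p1}\\
y=\Delta y=0\quad\text{on }\partial\Omega\times(0,T),\label{p2}\\
y(\cdot,0)=y^0,\qquad \frac{\partial y}{\partial t}(\cdot,0)=y^1
   \quad\text{in }\Omega.\label{p3}
\end{gather}
The unknown $y$ is the deflection of a hinged plate, $\gamma(t)$ is the
position of the actuator, and $v\in L^2(0,T)$ is a scalar control. The path
$\gamma$ is chosen once, independently of the data. The system is
\emph{exactly controllable} if all data in the energy space
$(H^2\cap H^1_0)(\Omega)\times L^2(\Omega)$ can be brought to rest at
time $T$.

In one dimension, a pointwise control can be sought as the limit of controls
on shrinking intervals. This was done for the string by Fabre and Puel
\cite{FP}, and studied for the beam by Abdelli and Ben Aissa \cite{AB} and
for the heat equation by Letrouit \cite{Le}. For plates, internal and
pointwise results are far apart. Haraux \cite{Ha} proved exact
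controllability of the rectangle from a strip, and Jaffard \cite{Ja} from
any open set, in any time. For a fixed point, Haraux and Jaffard \cite{HJ}
showed that finite combinations of eigenfunctions can be controlled when
$T>|\Omega|/2$, provided that the spectrum is simple and the point lies on
no nodal line, and cannot be controlled when $T<|\Omega|/2$. Exact
controllability from fixed points always fails (Remark \ref{fixed}).
Moving points have been used by Khapalov \cite{Kh}, by Castro and Zuazua
\cite{CZ} for the heat equation, and by Castro \cite{Ca} for the string.
Jaming and Komornik \cite{JK} observe beams from moving points and plates
from segments. We know of no earlier result giving exact controllability of
a plate, in the energy space, by finitely many point forces.

Our aim is to prove the following, for every rectangle, including the
square, whose eigenvalues have unbounded multiplicity.
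\begin{itemize}
\item If $T>|\Omega|/2$, every non-empty open set $\omega\subset\Omega$
contains a $C^1$ path for which (\ref{p1})--(\ref{p3}) is well posed and
exactly controllable in the energy space (Theorem \ref{main}).
\item If $T<|\Omega|/2$, exact controllability fails for every path of
finite length (Theorem \ref{neg}).
\end{itemize}
Thus a single point controls the same space as the internal controls of
\cite{Ja}, with the critical time of \cite{HJ}. The case $T=|\Omega|/2$ is
left open.

That a rapidly oscillating point can imitate an internal control is an idea
found in \cite{CZ}. It cannot suffice here, because a given path is slow
compared with waves of high frequency. We therefore let the path oscillate
randomly at all scales. Coarse scales are compared with Jaffard's
inequality. At the scale of the wavelength, the observability Gramian
behaves like a sample covariance matrix with $2T/|\Omega|$ samples per
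dimension, and we have to bound both ends of its spectrum without a
logarithmic loss.

The paper is organized as follows. Section 2 contains deterministic
estimates near a point. In Section 3 we construct the path and compare it
with an internal observation. Section 4 gives the inequality for random
operators. In Section 5 we prove the direct and inverse inequalities along
the path. The controllability results are deduced in Section 6.

\section{Estimates near a point}

Let $V=(H^2\cap H^1_0)(\Omega)$, with norm $\|\Delta\cdot\|_{L^2}$, and let
$V'$ be its dual with respect to $L^2(\Omega)$. Functions are complex
valued. For the solutions of
\begin{equation}\label{hom}
\partial_t^2\phi+\Delta^2\phi=0,\qquad
\phi=\Delta\phi=0\ \text{ on }\partial\Omega,
\end{equation}
put $\|\phi\|_*^2=\|\phi(0)\|_{L^2}^2+\|\partial_t\phi(0)\|_{V'}^2$. A
solution is \emph{finite} if it involves finitely many eigenfunctions.

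Let $\mathbb T=\R^2/(2L_1\Z\times2L_2\Z)$ and
$\Lambda=\frac{\pi}{L_1}\Z\times\frac{\pi}{L_2}\Z$. Let $H$ be
$L^2(\mathbb T)$, normed so that the functions
$e_k=|\Omega|^{-1/2}e^{ik\cdot x}$, $k\in\Lambda$, are orthonormal. The
subspace $H^o$ of functions odd in each variable is isometric to
$L^2(\Omega)$. For $f=\sum f_ke_k$ set
\[
u_f(x,t)=\sum_k f_k\,e^{i|k|^2t}e_k(x).
\]
The solutions of (\ref{hom}) are
\begin{equation}\label{fg}
\phi(x,t)=u_f(x,t)+u_g(x,-t),\quad f,g\in H^o,\qquad
\|\phi\|_*^2=2\|f\|^2+2\|g\|^2 .
\end{equation}
For a positive integer $R$, put $w=R^{1/200}$ and
\[
H_R=\operatorname{span}\{e_k:\ \big||k|-R\big|\le w\},\qquad
H_R^o=H_R\cap H^o .
\]
Then $\dim H_R\le CRw$. We write $\|A\|_E$ for the norm of the compression
of an operator $A$ to a subspace $E$. For $0<s\le1$, define the
non-negative operator $P_s(x,t)$ on $H$ by
\[
\ip{P_s(x,t)f}{f}=s^{-2}\int_{t-s}^{t+s}\int_{\R^2}
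\Big(1+\frac{|x'-x|}{s}\Big)^{-4}|u_f(x',t')|^2\,dx'\,dt'.
\]

\begin{lemma}\label{box}
Let $\varrho\ge1/s$, and suppose that $f_k=0$ for $|k|<\varrho$. Then
\[
\ip{P_s(x,t)f}{f}\le C\Big(s^{1/3}+\frac1{\varrho s}\Big)\|f\|^2 .
\]
\end{lemma}

\begin{proof}
After summing the weight over a grid of squares, it suffices to bound
$s^{-2}\iint|u_f|^2$ over a space-time cube of side $2s$. Majorize the cube
by a non-negative function with Fourier support in the ball of radius
$\ell=1/s$. Schur's test gives the bound
$Cs\|f\|^2\sup_{|k_0|\ge\varrho}\#\mathcal A(k_0)$, where
\[
\mathcal A(k_0)=\{k\in\Lambda:\ |k-k_0|\le\ell,\
\big||k|^2-|k_0|^2\big|\le\ell\}.
\]
We show that $\#\mathcal A(k_0)\le C(\ell^{2/3}+\ell^2/|k_0|)$. This set
lies within $C\ell/|k_0|$ of a circular arc of radius $|k_0|$ and length at
most $C\ell$. If $|k_0|\le C'\ell$, the trivial bound $C\ell$ suffices.
Otherwise the arc is a graph over one of the axes, with second derivative
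of size $1/|k_0|$. We use the theorem of Branton and Sargos
(\cite{BS}, \cite[Chapter 5]{Bo}): if $|h''|\asymp\lambda$ on an interval of
length $\ell$ and $0<\vartheta<1/4$, the number of integer points within
vertical distance $\vartheta$ of the graph of $h$ is
$O(\ell\lambda^{1/3}+\ell\vartheta+(\vartheta/\lambda)^{1/2}+1)$. After
rescaling the axes, it applies with $\lambda=1/|k_0|$ and
$\vartheta=C\ell/|k_0|$, and gives the claim.
\end{proof}

The constant $1/2$ in the next lemma determines the critical time.

\begin{lemma}\label{half}
Let $\gamma$ take values in a compact subset of $\Omega$, with Lipschitz
constant at most $C_0$. Let $I$ be an interval of length at most
$C_0R^{-29/30}$. Then
\[
\int_I|u_f(\gamma(t),t)|^2dt\le
\begin{cases}(\frac12+o(1))\|f\|^2,& f\in H_R^o,\\
(2+o(1))\|f\|^2,& f\in H_R,\end{cases}
\]
as $R\to\infty$. The term $o(1)$ depends only on $\Omega$, $C_0$ and the
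compact set.
\end{lemma}

\begin{proof}
Let $m(\varrho)=m_0((\varrho-R)/w)$, where $m_0\in C_c^\infty(-2,2)$,
$0\le m_0\le1$ and $m_0=1$ on $[-1,1]$. With $J_0$ the Bessel function, put
\[
\mathcal K(x,t)=\frac1{4\pi^2}\int_{\R^2}m(|\zeta|)
e^{i|\zeta|^2t+i\zeta\cdot x}d\zeta
=\frac1{4\pi}\int_0^\infty m(\sqrt\mu)J_0(\sqrt\mu|x|)e^{i\mu t}d\mu .
\]
By duality and Poisson summation, the best constant on $H_R^o$ is at most
the norm on $L^2(I)$ of the operator with kernel
\[
\sum_{\sigma}\sum_p\det(\sigma)\,
\mathcal K(\gamma(t)-\sigma\gamma(t')+p,\,t-t').
\]
Here $\sigma$ runs over the four changes of signs of the coordinates and
$p$ over the periods of $\mathbb T$. On $H_R$ one keeps only
$\sigma=\mathrm{id}$ and multiplies by $4$.

In every term other than $(\sigma,p)=(\mathrm{id},0)$, the space argument
$x$ satisfies $|x|\ge c$. Such a term is $O(R^{1/2}w)$, since
$|J_0(\varrho)|\le C\varrho^{-1/2}$. If $|x|\ge R^{1/20}$, the phase has
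gradient at least $|x|/2$, and the term is $O(Rw|x|^{-M})$ for every $M$.
Together these terms give an operator of norm
$O(|I|R^{1/10}R^{1/2}w)=o(1)$.

For $|x|\le C_0|t|\le1$, the $j$-th derivative in $\mu$ of
$m(\sqrt\mu)(J_0(\sqrt\mu|x|)-1)$ is $O(R|t|(Rw)^{-j})$. Hence
\[
|\mathcal K(x,t)-\mathcal K(0,t)|\le CRw\cdot R|t|\,(1+Rw|t|)^{-3},
\]
and the right side has integral $O(1/w)$. Finally, convolution with
$\mathcal K(0,\cdot)$ is the Fourier multiplier $\frac12m(\sqrt\mu)$, of
norm $\frac12$.
\end{proof}

\begin{lemma}\label{four}
Let $R$ be large and $R^{-29/30}\le s\le2R^{-29/30}$.
\begin{enumerate}
\item For $f\in H_R$ and $x\in\R^2$,
\[
\int_{|x'-x|\le C_0s}|f|^4\,dx'\le C(Rs)^{1/2}s^{-2}
\Big(\int_{\R^2}\Big(1+\frac{|x'-x|}s\Big)^{-4}|f|^2\,dx'\Big)^2 .
\]
\item Let the times $t_i$ lie in a fixed bounded interval, with at most
$C_0$ of them in any interval of length $2s$. Then
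\[
\Big\|\sum_i\int_{\mathbb T}P_s(x,t_i)\otimes P_s(x,t_i)\,dx
\Big\|_{H_R\otimes H_R}\le CsR^{2/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $h=f\,\Psi((\cdot-x)/s)$, where $\Psi$ is a Schwartz function with
compact Fourier support and $|\Psi|\ge1$ on the disc of radius $C_0$. The
Fourier transform of $h$ is supported in an annulus of radius $R$ and width
$C/s$. The Stein--Tomas inequality
$\|\widehat{a\,d\theta}\|_{L^6(\R^2)}\le C\|a\|_{L^2(S^1)}$
\cite[Chapter IX]{St}, rescaled and integrated over the radii, gives
$\|h\|_6\le CR^{1/6}s^{-1/2}\|h\|_2$. Now use
$\|h\|_4^4\le\|h\|_6^3\|h\|_2$.

2. For $F=\sum F_{kl}\,e_k\otimes e_l\in H_R\otimes H_R$, put
\[
\mathcal U(x,t;x',t')=\sum F_{kl}\,e^{i|k|^2t+i|l|^2t'}e_k(x)e_l(x').
\]
The quadratic form in question is at most
\[
Cs\,\sup_{z,\tau}\int_J\int_{\mathbb T}
|\mathcal U(x,t;x+z,t+\tau)|^2\,dx\,dt
\]
for a fixed bounded interval $J$. Plancherel's identity in $x$ fixes
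$d=k+l$. The time frequency is then $2|k-d/2|^2+|d|^2/2$. A disc of radius
$\varrho\ge1$, with any centre, contains
$c_\Lambda\varrho^2+O(\varrho^{2/3})$ points of $\Lambda$ (van der Corput's
estimate, see \cite{Hu}). So at most $CR^{2/3}$ of these frequencies,
counted with multiplicity, lie in a unit interval. Schur's test in $t$, as
in Lemma \ref{box}, ends the proof.
\end{proof}

\section{From internal observation to a moving point}

We use two known results.

\begin{theorem}[Jaffard \cite{Ja}]\label{jaffard}
For every non-empty open set $\omega'\subset\Omega$ and every interval $J$
of positive length, there is $c>0$ such that
$\int_J\int_{\omega'}|\phi|^2\ge c\|\phi\|_*^2$ for all solutions of
(\ref{hom}).
\end{theorem}

The second is the pair of matrix Bernstein and Chernoff bounds \cite{Tr}.
Let $W$ be a finite sum of independent non-negative random operators of
norm at most $b$, in dimension at most $n$. For $p\ge1$, outside an event
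of probability $2ne^{-p}$,
\begin{equation}\label{bern}
\|W-\E W\|\le C\sqrt{bp\,\|\E W\|}+Cbp .
\end{equation}
Moreover, for $\theta>0$,
\begin{equation}\label{cher}
\E\tr e^{\theta W}\le n\exp\big(\|\E W\|(e^{\theta b}-1)/b\big).
\end{equation}

Choose $\xi$ and $\rho>0$ with $\overline B(\xi,4\rho)\subset\omega$. Let
$X_{j,i}$ ($j\ge0$, $i\in\Z$) be independent random vectors with a common
smooth density, supported in $B(0,\rho)$ and positive at $0$. Let
$\beta\in C_c^\infty(-1,1)$, with $0\le\beta\le1$ and $\beta=1$ on
$[-\frac12,\frac12]$. For an integer $N\ge8$ and $\delta=1/1000$, define
\begin{equation}\label{path}
\gamma(t)=\xi+\sum_{j\ge0}2^{-j(1+\delta)}\sum_{i\in\Z}
\beta(2^jNt-i)\,X_{j,i}.
\end{equation}
This is a $C^1$ path in $\overline B(\xi,4\rho)$, and $|\gamma'|\le CN$. We
call $j$ the \emph{level} of $X_{j,i}$, and $\{t:-1\le2^jNt-i<1\}$ its
\emph{window}.

We reveal the variables in steps $m=0,1,\dots$. Step $m$ reveals the
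$X_{j,i}$ with $j=\lfloor m/2\rfloor$ and $i\equiv m\pmod2$. Their windows
tile $\R$. Let $\F_m$ be generated by the steps before $m$, and put
$s=s_m=2^{-\lfloor m/2\rfloor}$. At each time some bump of level $j+1$
equals $1$. Therefore, conditionally on $\F_m$ or on $\F_{m+1}$, the
following holds with constants independent of $N$.
\begin{itemize}
\item[(P)] The point $\gamma(t)$ has density at most $Cs^{-2-2\delta}$. Its
characteristic function at $d\in\R^2$ is $O((1+s^{1+\delta}|d|)^{-4})$. As
$t$ runs over an interval of length $2s/N$, all these laws are supported in
one disc of radius $Cs$.
\end{itemize}

Fix a bounded interval $J$ of positive length. Define bounded operators
$\Sigma_m$ on $H$, and a decreasing family of subspaces, by
\[
\ip{\Sigma_mf}{f}=\int_J\E\big[|u_f(\gamma(t),t)|^2\,\big|\,\F_m\big]dt,
\qquad
H^{(m)}=\overline{\operatorname{span}}\{e_k:|k|\ge s_m^{-41/40}\}.
\]
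We have $\ip{\Sigma_me_k}{e_l}=F_m(k-l,|k|^2-|l|^2)$, where
\[
F_m(d,\tau)=\frac1{|\Omega|}\int_Je^{i\tau t}\,
\E\big[e^{id\cdot\gamma(t)}\big|\F_m\big]dt .
\]
By (P) and an integration by parts,
\begin{equation}\label{entries}
|F_m|\le C(1+s_m^{1+\delta}|d|)^{-4},\qquad
|\partial_\tau F_m|\le C,\qquad
|F_m|\le CN\frac{1+|d|}{|\tau|}.
\end{equation}

\begin{lemma}\label{mean}
There are $c_0,C>0$, independent of $N$, such that $\|\Sigma_0\|\le C$, and
$\Sigma_0\ge c_0$ on $H^o$. For fixed $N$ and $\vartheta>0$, the
compression of $\Sigma_0$ to $H_R^o$ has $O(w)$ eigenvalues below
$|J|/|\Omega|-\vartheta$.
\end{lemma}

\begin{proof}
The upper bound follows from (P). Write $\gamma(t)-\xi=X+Y$, where $X$ is a
variable of level $0$ whose bump equals $1$ at $t$. The remainder $Y$ is
independent of $X$. For each $\rho'>0$, the probability that $|Y|\le\rho'$
is bounded below uniformly in $t$ and $N$. So the density of $\gamma(t)$ is
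bounded below on a fixed disc about $\xi$, and Theorem \ref{jaffard} gives
$c_0$.

The diagonal entries of $\Sigma_0$ equal $|J|/|\Omega|$. By
(\ref{entries}) and Schur's test, we can choose $D$ and then $D'$ so that
the entries with $|d|>D$ or $|\tau|>D'$ form an operator of norm at most
$\vartheta$. The other off-diagonal entries involve only indices $k$ with
$2|k\cdot d|\le D'+D^2$ for some $d\in\Lambda$, $0<|d|\le D$. These finitely
many strips contain $O(w)$ frequencies of $H_R$. Apply the min-max
principle.
\end{proof}

\begin{proposition}\label{coarse}
Almost surely $\sup_m\|\Sigma_m\|_{H^{(m)}}<\infty$. With probability at
least $1/2$,
\[
\|\Sigma_m-\Sigma_0\|_{H^{(m)}}\le CN^{-1/500}\quad\text{for all }m,
\]
where $C$ does not depend on $N$.
\end{proposition}

\begin{proof}
Put $\Gamma=\Sigma_{m+1}-\Sigma_m$. We show that, outside an event of
probability $s/N$,
\begin{equation}\label{incr}
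\|\Gamma\|_{H^{(m)}}\le C(s/N)^{1/500}\big(1+\|\Sigma_m\|_{H^{(m)}}\big).
\end{equation}
Since $\sum_ms_m/N\le1/2$, both assertions then follow by iteration, using
the Borel--Cantelli lemma for the first.

Given $\F_m$, the operator $\Sigma_{m+1}$ has mean $\Sigma_m$. It is a sum
of independent non-negative operators $W_I$, one for each window $I$ of
step $m$. By (P), $W_I\le Cs^{-2\delta}P_s(x,t)$ for some $(x,t)$. So Lemma
\ref{box} gives $\|W_I\|_{H^{(m)}}\le Cs^{1/50}$. Conservation of
$\|u_f(\cdot,t)\|$ also gives $\|W_I\|\le Cs^{-2}/N$. A weighted geometric
mean of the two bounds yields
\begin{equation}\label{WI}
\|W_I\|_{H^{(m)}}\le C(s/N)^{1/200}.
\end{equation}

To use (\ref{bern}), we reduce to finitely many finite matrices. Let
$D=\lceil(N/s)^5\rceil$ and tile $\Lambda$ by boxes of $D\times D$ points.
Delete the entries of $\Gamma$ joining different boxes, and average over
the translates of the tiling. This multiplies an entry with $k-l=d$ by
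$1+O(|d|/D)$. By (\ref{entries}), it changes the operator by
$O(s^{-3-3\delta}/D)=O(s/N)$ in norm. So it suffices to prove (\ref{incr})
for the compressions to all boxes, intersected with the frequencies of
$H^{(m)}$.

Only $O(D^2)$ boxes contain a frequency outside $H^{(m)}$. Call two of the
other boxes, with corners $k_0$ and $k_0'$, equivalent if the following
holds for every difference $d$ of two points of a box: $k_0\cdot d$ and
$k_0'\cdot d$ lie in the same cell of the partition of $\R$ by
$D^{-3}\Z\cap[-D^5,D^5]$. The classes are determined by $D^{O(1)}$ lines in
the plane, so there are $D^{O(1)}$ of them. In a box,
$\tau=2k_0\cdot d+O(D^2)$, and the last term does not depend on $k_0$. By
the last two bounds in (\ref{entries}), the matrices of equivalent boxes
differ by $O(D^{-3})$ in each entry, hence by $O(1/D)$ in norm.

We are left with $D^{O(1)}$ deterministic subspaces of dimension at most
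$D^2$. Apply (\ref{bern}) and (\ref{WI}) to each, with $p=C\log(N/s)$. This
proves (\ref{incr}).
\end{proof}

In the rest of this section, constants may depend on $N$. For large $R$,
choose the level $j_*$ such that
\[
s_*=2^{-j_*}\in[R^{-29/30},2R^{-29/30}),
\]
and write $\E_*=\E[\,\cdot\,|\F_{2j_*}]$. Note that
$H_R\subset H^{(2j_*)}$. Cut $J$ into the \emph{cells}
$Q_i=J\cap[2is_*/N,2(i+1)s_*/N)$, and define $Y_i$ on $H_R$ by
\[
\ip{Y_if}{f}=\int_{Q_i}|u_f(\gamma(t),t)|^2dt .
\]
A bump of level at least $j_*$ cannot meet two non-adjacent cells. Hence,
given $\F_{2j_*}$, groups of consecutive $Y_i$ separated by at least one
cell are independent. Also, on $H_R$,
\begin{equation}\label{trace}
\sum_i\E_*Y_i=\Sigma_{2j_*},\qquad \tr Y_i\le Cs_*Rw=o(R^{0.04}).
\end{equation}

\begin{proposition}\label{quartic}
Almost surely, as $R\to\infty$,
\[
\sup_{f\in H_R,\ \|f\|=1}\ \sum_i\E_*\ip{Y_if}{f}^2=o(R^{-0.045}).
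\]
\end{proposition}

\begin{proof}
Put $K=R^{1/30}$. Choose $t_i$ in each non-empty $Q_i$, and let $P_i$ be the
compression of $P_{s_*}(\gamma(t_i),t_i)$ to $H_R$. Minkowski's inequality,
(P) and Lemma \ref{four}.1 give
\[
\E_*\ip{Y_if}{f}^2
\le\Big(\int_{Q_i}\big(\E_*|u_f(\gamma(t),t)|^4\big)^{1/2}dt\Big)^2
\le CR^{2\delta}K^{1/2}\,\E_*\ip{P_if}{f}^2 .
\]
So the supremum is at most $CR^{2\delta}K^{1/2}\|\Theta_{2j_*}\|$, where
\[
\Theta_m=\sum_i\E[P_i\otimes P_i\,|\,\F_m].
\]
Let $m_1$ be the first step with $s_m\le R^{-1/10}$. By (P) and Lemma
\ref{four}.2,
\[
\|\Theta_{m_1}\|\le CR^{(1+\delta)/5}s_*R^{2/3}\le CK^{-2}.
\]

Let $m_1\le m<2j_*$. By Lemma \ref{box}, both $P_i$ and $P_{s_m}(x,t)$ have
norm at most $C/K$ on $H_R$. Given $\F_m$, the operator $\Theta_{m+1}$ has
mean $\Theta_m$ and is a sum of independent terms, one for each window $I$
of step $m$. The intervals $[t_i-s_*,t_i+s_*]$ have bounded overlap. So, by
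(P), the term of $I$ satisfies
\[
\sum_{t_i\in I}\E[P_i\otimes P_i|\F_{m+1}]
\le\frac CK\,\mathrm{Id}\otimes\sum_{t_i\in I}\E[P_i|\F_{m+1}]
\le\frac{CR^{2\delta}}K\,\mathrm{Id}\otimes P_{s_m}(x,t)
\le\frac{CR^{2\delta}}{K^2}
\]
for some $(x,t)$. Apply (\ref{bern}) with $n=R^4$ and $p=10\log R$. Outside
an event of probability $R^{-5}$, for all these $m$,
\[
\|\Theta_{m+1}\|\le\Big(1+\frac1{\log R}\Big)\|\Theta_m\|
+CK^{-2}R^{2\delta}\log^2R .
\]
There are $O(\log R)$ steps. The supremum is thus at most
$CK^{-3/2}R^{4\delta}\log^3R=CR^{-0.046}\log^3R$, and the Borel--Cantelli
lemma concludes.
\end{proof}

\section{An inequality for random operators}

The $Y_i$ have norm of order one, so (\ref{bern}) would require a control
time of order $\log R$. The next theorem removes the logarithm. Its model
is the theorem of Bai and Yin \cite{BY} on the extreme eigenvalues of
sample covariance matrices. Bounds without logarithms under other
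hypotheses are given in \cite{SV,BBH}. We use the resolvent method of
Marchenko and Pastur \cite{MP}, in an operator-valued form as in \cite{HT}.

\begin{theorem}\label{rand}
Fix $\alpha,b,a_1>0$. Let $Z_i$ be finitely many independent non-negative
random operators in dimension at most $n$, and let $S=\sum Z_i$. Assume
that
\[
Z_i\le b,\qquad \tr Z_i\le r,\qquad \E S\le a_1,\qquad
\sum_i\E\ip{Z_i\psi}{\psi}^2\le\kappa\|\psi\|^4\ \text{ for all }\psi,
\]
where $r\ge1$ and $\kappa r\le n^{-\alpha}$. For $n\ge n_0$, the following
hold.
\begin{enumerate}
\item $\PP(\|S\|\le C)\ge1-C/n$.
\item Suppose also that $\E S\ge a_0>0$, and that $\E S$ has at most $r$
eigenvalues below some $a>b$. Then $\PP(S\ge c)\ge1-C/n$.
\end{enumerate}
The constants $n_0,C,c>0$ depend only on $\alpha,b,a_1$ and, in part 2, on
$a_0,a$.
\end{theorem}

We may take $b=1$. Put $\varepsilon=n^{-\alpha}$,
$\eta=\varepsilon^{1/100}$, and let $\nu$ be the sum of the laws of the
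$Z_i$. The Cauchy--Schwarz inequality gives $\|\E Z_i\|\le\sqrt\kappa$ and
\begin{equation}\label{H}
\int\tr(XZ)\,Z\,d\nu(Z)\le\kappa\tr X\qquad(X\ge0).
\end{equation}
In the next three lemmas we assume in addition that
\begin{equation}\label{thin}
\PP(Z_i=0)\ge q>0\quad\text{for all }i,
\end{equation}
and constants may depend on $q$. Then, for every function $\Phi\ge0$,
\begin{equation}\label{ghost}
\sum_i\E\,\Phi(Z_i,S-Z_i)\le q^{-1}\,\E\int\Phi(Z,S)\,d\nu(Z).
\end{equation}

Let $z=x+i\eta$ with $|x|\le1/\eta$. Put $G=(S-z)^{-1}$ and $M=\E G$. Then
$\|G\|\le\eta^{-1}$ and $G^*SG\le C\eta^{-3}$. For $Z$ in the support of
$\nu$, write
\[
A=Z^{1/2},\qquad B(Z,X)=(1+AXA)^{-1},\qquad U(Z,X)=A\,B(Z,X)A .
\]
With $G_Z=(S+Z-z)^{-1}$, the resolvent identity gives
\begin{equation}\label{res}
B(Z,G)=1-AG_ZA,\qquad AG_Z=B(Z,G)AG,\qquad G_ZA=GA\,B(Z,G).
\end{equation}
In particular $\|B(Z,G)\|\le2/\eta$. For an operator $X$, we write
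$\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/2i$.

\begin{lemma}\label{dyson}
Suppose that $\Re M\ge-\frac12$, and put $\mathcal R=\int U(Z,M)\,d\nu$.
Then $\|\mathcal R\|\le2a_1$ and
\[
\Big\|\E\int U(Z,G)\,d\nu-\mathcal R\Big\|\le\eta^2,\qquad
\|(\mathcal R-z)M-1\|\le\eta^2 .
\]
\end{lemma}

\begin{proof}
We have $\|B(Z,M)\|\le2$, which bounds $\mathcal R$. Let
$G_i=(S-Z_i-z)^{-1}$, so that $G-G_i=-G_iU(Z_i,G_i)G_i$. Fix $Z$ and
$\psi$. The Efron--Stein inequality, (\ref{ghost}) and (\ref{H}) give
\begin{align*}
\E\|A(G-M)\psi\|^2&\le\sum_i\E\|A(G-G_i)\psi\|^2\\
&\le4\eta^{-2}\sum_i\E\,\tr(G_i^*ZG_iZ_i)\ip{Z_iG_i\psi}{G_i\psi}
\le C\varepsilon\eta^{-6}\|\psi\|^2 .
\end{align*}
The same bound holds for $(G-M)^*$. Next,
\[
U(Z,G)-U(Z,M)=-A\,B(Z,M)A(G-M)A\,B(Z,G)A,
\]
and $B(Z,M)$ is deterministic for fixed $Z$. Let $\psi'$ be a fixed unit
vector and $\psi$ a random vector of norm at most one. Then
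\begin{multline}\label{UU}
\E\int|\ip{(U(Z,G)-U(Z,M))\psi}{\psi'}|\,d\nu\\
\le\frac2\eta\,\E\int\|A\psi\|\,\|A(G-M)^*A\,B(Z,M)^*A\psi'\|\,d\nu
\le C\varepsilon^{1/2}\eta^{-4}.
\end{multline}
This proves the first estimate.

By (\ref{res}), $1+zM=\sum_i\E Z_iG=\sum_i\E\,U(Z_i,G_i)G_i$. By
(\ref{ghost}), (\ref{UU}) and independence, this is
\[
\sum_i\E U(Z_i,M)\,\E G_i+O(\varepsilon^{1/2}\eta^{-5}).
\]
It remains to replace $\E G_i$ by $M$. For a fixed unit vector $\psi$, let
$\psi_i=(\E G_i-M)\psi=\E G_iZ_iG\psi$. Then
$\sum\|\psi_i\|^2\le\eta^{-2}\E\ip{SG\psi}{G\psi}\le C\eta^{-5}$. Hence
\[
\Big\|\sum_i\E U(Z_i,M)\psi_i\Big\|
\le2a_1^{1/2}\Big(\sum_i\ip{\E Z_i\,\psi_i}{\psi_i}\Big)^{1/2}
\le C\kappa^{1/4}\eta^{-5/2}.
\]
Since $\kappa\le\varepsilon=\eta^{100}$, the lemma follows.
\end{proof}

\begin{lemma}\label{conc}
Let $\nu'$ be a finite measure on $\{0\le Z\le1\}$ that satisfies (\ref{H})
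and $\int Z\,d\nu'\le a_1$. Let $\sigma\in\{0,1\}$ and
$F=\Im\int Z(S+\sigma Z-z)^{-1}Z\,d\nu'$. Then
\[
\PP(\|F-\E F\|>\eta)\le ne^{-1/\eta}.
\]
\end{lemma}

\begin{proof}
Let $F^{(i)}$ be obtained by replacing $Z_i$ with an independent copy
$Z_i'$, and let $\E'$ integrate over the copies. We use the matrix
Efron--Stein inequality \cite{PMT}: if
$\frac12\sum_i\E'(F-F^{(i)})^2\le v$ almost surely, then
$\E\|F-\E F\|^{2p}\le n(4pv)^p$ for all integers $p\ge1$. Taking
$p=\lceil1/\eta\rceil$, it suffices to obtain $v\le C\varepsilon\eta^{-9}$.

Put $\widetilde G=(S+\sigma Z-z)^{-1}$, and let $\widetilde G'$ be the same
resolvent after the replacement. Put $D_i=Z_i'-Z_i$ and $E_i=Z_i'+Z_i$.
Since $-E_i\le D_i\le E_i\le2$,
\[
\widetilde G-\widetilde G'
=\widetilde G(D_i-D_i\widetilde G'D_i)\widetilde G
=\widetilde GE_i^{1/2}K_{i,Z}E_i^{1/2}\widetilde G,
\qquad\|K_{i,Z}\|\le3/\eta .
\]
By (\ref{res}) and (\ref{H}),
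\[
\int Z\widetilde GE_i\widetilde G^*Z\,d\nu'
\le4\eta^{-2}\int\tr(GE_iG^*Z)\,Z\,d\nu'\le8\varepsilon\eta^{-4}.
\]
Let $\Gamma_i=\int Z(\widetilde G-\widetilde G')Z\,d\nu'$. The
Cauchy--Schwarz inequality now gives
\[
\sum_i\E'\,\Gamma_i^*\Gamma_i
\le C\varepsilon\eta^{-6}\int Z\widetilde G^*(S+\E S)\widetilde GZ\,d\nu'
\le C\varepsilon\eta^{-9},
\]
because $S\le S+\sigma Z$. The same bound holds for $\Gamma_i\Gamma_i^*$.
Finally
$(\Im\Gamma_i)^2\le\frac12(\Gamma_i^*\Gamma_i+\Gamma_i\Gamma_i^*)$.
\end{proof}

\begin{lemma}\label{stab}
There are constants $x_0,x_1>0$ such that $\Re M\ge-\frac12$ and
$\|\Im M\|+\|\Im\mathcal R\|\le C\eta$ in each of the following cases:
\begin{enumerate}
\item $x_1\le x\le\eta^{-1/2}$;
\item $0\le x\le x_0$, provided that $\E S\ge a>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\Re M\ge-\frac12$ and $\|M\|$ is bounded by a constant.
Write $B=B(Z,M)$, $U=U(Z,M)$ and
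\[
\mathcal Q=\int AB^*BA\,d\nu,\qquad
\mathcal L(X)=M^*\Big(\int U^*XU\,d\nu\Big)M .
\]
The map $\mathcal L$ preserves positivity and has norm at most
$4a_1\|M\|^2$. The identity $B=B^*(1+AM^*A)B$ gives
$\mathcal R=\mathcal Q+\int U^*M^*U\,d\nu$. In particular
$\|\Im\mathcal R\|\le4a_1\|\Im M\|$. Multiply the equation of Lemma
\ref{dyson} on the left by $M^*$, and take real and imaginary parts:
\begin{align}
\Re M&=\mathcal L(\Re M)+M^*(\mathcal Q-x)M+O(\eta^2),\label{re}\\
\Im M&=\mathcal L(\Im M)+O(\eta).\label{im}
\end{align}

\emph{Case 1.} At $x=\eta^{-1/2}$, (\ref{cher}) gives
$\|M\|\le2/x+\eta^{-1}\PP(\|S\|>x/2)=o(1)$. As long as $\|M\|\le\frac12$,
Lemma \ref{dyson} gives $\|M\|\le(a_1+2)/x$. If $x_1$ is large enough, this
bound persists by continuity down to $x=x_1$, and implies
$\|\mathcal L\|\le\frac12$. Then (\ref{im}) gives $\|\Im M\|\le C\eta$.

\emph{Case 2.} Let $g=2/(a-1)$, so that $a/(1+g)>1/g$. At $x=-2/g$ we have
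$\Re M>0$ and $\|M\|<g$. Let $-2/g\le x\le x_0$, with $x_0$ small, and
assume that $\Re M\ge0$ and $\|M\|\le g$. We show that both inequalities
are strict and that $\|\Im M\|\le C\eta$. Continuity in $x$ then ends the
proof.

We have $\mathcal Q\ge a(1+g)^{-2}$, and $M^*M\ge c$ by Lemma \ref{dyson}.
So (\ref{re}) gives $\Re M\ge\mathcal L(\Re M)+c_1$ with a constant
$c_1>0$. In particular $\Re M>0$. Note that $\Im M>0$, and let $\tau$ be
the least number with $\Im M\le\tau\Re M$. By (\ref{im}),
\[
\Im M\le\tau\mathcal L(\Re M)+C\eta\le\tau\Re M-\tau c_1+C\eta .
\]
Minimality forces $\tau c_1\le C\eta$, whence $\|\Im M\|\le C\eta$. It
follows that
\[
\Re\mathcal R\ge\int U(Z,\Re M)\,d\nu-C\eta\ge\frac a{1+g}-C\eta .
\]
Lemma \ref{dyson} now gives
$\|M\|\le(1+\eta^2)\big(\frac a{1+g}-x_0-C\eta\big)^{-1}<g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rand}]
1. Toss a fair coin for each index to split $S$ into two sums. Each
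satisfies (\ref{thin}) with $q=\frac12$, so we may assume (\ref{thin}).

By (\ref{res}), $ZG_ZZ=Z-U(Z,G)$. So the three lemmas show that
$\int Z(\Im G_Z)Z\,d\nu\le C\eta$ outside an event of probability
$ne^{-1/\eta}$, for each $x\in[x_1,\eta^{-1/2}]$. For real $\mu$,
\begin{equation}\label{poisson}
\one_{|\mu-x|\le\eta}\le2\eta\,\Im(\mu-z)^{-1}.
\end{equation}
Sum this over an $\eta$-net of values of $x$, and use (\ref{cher}) to
exclude $\|S\|+1>\eta^{-1/2}$. Outside an event $\mathcal B$ of probability
at most $\exp(-\eta^{-1/3})$, we get
\[
\Xi:=\int Z\,\one_{[x_1,\infty)}(S+Z)\,Z\,d\nu\le C\eta^{1/2}.
\]
In all cases $\Xi\le a_1$.

Let $h(\mu)=e^{\theta\mu}$, where $e^\theta=\eta^{-1/10}$. Let
$(\mu,\psi)$ and $(\mu',\psi')$ run over orthonormal eigenpairs of $S$ and
of $S+Z$. Since $\ip{Z\psi}{\psi'}=(\mu'-\mu)\ip{\psi}{\psi'}$,
\[
\tr Z\big(h(S+Z)-h(S)\big)=\sum_{\mu\ne\mu'}|\ip{Z\psi}{\psi'}|^2\,
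\frac{h(\mu')-h(\mu)}{\mu'-\mu}.
\]
If $|\mu-\mu'|\ge2$, the quotient is at most $\frac12(h(\mu)+h(\mu'))$.
Otherwise it is at most
$\theta e^{2\theta}h(\mu)\one_{\mu'\ge x_1}+\theta e^{\theta(x_1+2)}$. Use
$Z^2\le Z$, absorb the term $\frac12\tr Zh(S+Z)$ on the left, and
integrate:
\[
\int\tr Zh(S+Z)\,d\nu\le\big(3a_1+2\theta e^{2\theta}\|\Xi\|\big)\tr h(S)
+n^C .
\]
Outside $\mathcal B$ we have $\theta e^{2\theta}\|\Xi\|=o(1)$. On
$\mathcal B$, the Cauchy--Schwarz inequality and (\ref{cher}) give
\[
\E\,\one_{\mathcal B}\tr h(S)\le
n\exp\big(a_1\eta^{-1/5}-\tfrac12\eta^{-1/3}\big)\le1 .
\]
Therefore, by (\ref{ghost}), $\E\tr Sh(S)\le C_1\E\tr h(S)+n^C$. For
$\mu\ge0$ we have $(\mu-C_1)h(\mu)\ge h(\mu)-(C_1+1)h(C_1+1)$. Hence
$\E\tr h(S)\le n^{C'}$. As $\theta=(\alpha/1000)\log n$, Markov's
inequality proves part 1.

2. Choose $q\in(0,1)$ with $a':=(1-q)(a-2qa_1)>1$. Select each index with
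probability $q$, and apply (\ref{bern}) to the operators $\E Z_i$, whose
norms are at most $\sqrt\kappa$. This shows that there is a deterministic
set $\mathcal I$ of indices such that $S''=\sum_{i\in\mathcal I}Z_i$
satisfies
\[
qa_0/2\le\E S''\le2qa_1 .
\]
Let $\nu''$ be the sum of the laws of its terms. Let $S'$ be the sum of the
other $Z_i$, each discarded independently with probability $q$. Then
$S\ge S'+S''$, and $S'$ and $S''$ are independent.

The spectral projection $\Pi_0$ of $\E S'$ on $[0,a')$ has rank at most
$r$. Add to $S'$ a large number $m$ of independent terms, each equal to $0$
with probability $q$ and to $a'\Pi_0/((1-q)m)$ otherwise. The new sum
$S^\sharp$ satisfies (\ref{thin}) and $\E S^\sharp\ge a'$. It satisfies the
other hypotheses with $a_1+a'$ and $2\kappa$, which only changes constants.
Apply to it Lemma \ref{stab} and Lemma \ref{conc} with $\sigma=0$. For each
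$x\in[0,x_0]$, outside an event of probability $ne^{-1/\eta}$,
\[
\int Z\,\Im(S^\sharp-z)^{-1}Z\,d\nu''\le C\eta .
\]
The resolvents of $S^\sharp$ and $S'$ differ by an operator of rank at most
$r$, hence of trace norm at most $2r/\eta$. For Hermitian $X$ we have
$ZXZ\le\tr(|X|Z)Z$. So, by (\ref{H}), the last estimate also holds for
$S'$. Let $\Pi=\one_{[0,x_0]}(S')$. Summing (\ref{poisson}) over an
$\eta$-net, we get, with probability at least $1-1/n$,
\[
\int Z\,\Pi\,Z\,d\nu''\le C\eta .
\]

Condition on such an $S'$. For $i\in\mathcal I$, define
$W_i=\min(\Pi Z_i\Pi,\eta^{1/2})$ by the functional calculus. Since
$\min(\mu,\eta^{1/2})\ge\mu-\eta^{-1/2}\mu^2$, we have
$\sum\E W_i\ge(qa_0/2-C\eta^{1/2})\Pi$. By (\ref{bern}) and part 1, with
probability at least $1-C/n$,
\[
\Pi S''\Pi\ge\sum_{i\in\mathcal I}W_i\ge\frac{qa_0}4\,\Pi,
\qquad\|S''\|\le C .
\]
For every $\psi$, we then have
\[
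x_0\|\psi-\Pi\psi\|^2\le\ip{S'\psi}{\psi},\qquad
\frac{qa_0}4\|\Pi\psi\|^2\le2\ip{S''\psi}{\psi}+2C\|\psi-\Pi\psi\|^2 .
\]
Hence $S'+S''\ge c$.
\end{proof}

\section{Direct and inverse inequalities}

\begin{theorem}\label{obs}
Let $\omega\subset\Omega$ be open and non-empty, and let $T>|\Omega|/2$.
There are $\gamma\in C^1([0,T];\omega)$ and $c,C>0$ such that every finite
solution of (\ref{hom}) satisfies
\begin{equation}\label{two}
c\|\phi\|_*^2\le\int_0^T|\phi(\gamma(t),t)|^2dt\le C\|\phi\|_*^2 .
\end{equation}
By density, the trace and (\ref{two}) extend to all data in
$L^2(\Omega)\times V'$.
\end{theorem}

We treat one annulus of frequencies, then all high frequencies, and finally
the remaining finite-dimensional space.

\begin{lemma}\label{annuli}
Let $\gamma$ be given by (\ref{path}), and let $J$ be a bounded interval.
\begin{enumerate}
\item Almost surely there is $C$ such that
$\int_J|u_f(\gamma(t),t)|^2dt\le C\|f\|^2$ for all $R$ and all $f\in H_R$.
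\item Let $|J|>|\Omega|/2$ and let $N$ be large. With probability at least
$1/2$, there is $c>0$ such that $\int_J|u_f(\gamma(t),t)|^2dt\ge c\|f\|^2$
for all large $R$ and all $f\in H_R^o$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Theorem \ref{rand} conditionally on $\F_{2j_*}$, with
\[
n=R^2,\qquad r=R^{0.04},\qquad\kappa=R^{-0.045},\qquad\alpha=1/400 .
\]
Each $Z_i$ will be a sum of boundedly many operators $Y_l$, and each $Y_l$
will be used at most once. By (\ref{trace}) and Proposition \ref{quartic},
the hypotheses involving $r$ and $\kappa$ almost surely hold for all large
$R$. The failure probabilities $C/R^2$ are summable, so the
Borel--Cantelli lemma applies.

1. Treat the even and the odd cells separately. Lemma \ref{half} allows
$b=3$. For each integer $a_1$, almost surely both sums are bounded by
$C(a_1)$ for all large $R$ such that $\|\Sigma_{2j_*}\|_{H_R}\le a_1$. By
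Proposition \ref{coarse}, almost surely some $a_1$ serves for all large
$R$. The remaining spaces $H_R$ are finite-dimensional and finite in
number.

2. Take $c_0$ from Lemma \ref{mean}, and $\vartheta>0$ with
$4\vartheta<\min(c_0,|J|/|\Omega|-\frac12)$. By Proposition \ref{coarse},
we can fix $N$ so that, with probability at least $1/2$,
$\|\Sigma_{2j_*}-\Sigma_0\|_{H_R}\le\vartheta$ for all large $R$. We work on
this event.

Divide the cells into blocks of $L$ consecutive ones, and delete one cell,
chosen uniformly, from each block. The sum of the $\E_*Y_l$ over the
deleted cells has mean $\Sigma_{2j_*}/L$, and its terms have norm at most
$\sqrt\kappa$. By (\ref{bern}), if $L$ is a large constant, some choice
makes this sum at most $\vartheta$. Fix such a choice as a function of the
variables in $\F_{2j_*}$.

Let the $Z_i$ be the sums of the $Y_l$ over the runs between deleted cells,
compressed to $H_R^o$. They are conditionally independent. A run has at
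most $2L$ cells, so Lemma \ref{half} allows $b=\frac12+\vartheta$. By Lemma
\ref{mean}, $\E_*\sum Z_i\ge c_0-2\vartheta$, and this operator has
$O(w)\le r$ eigenvalues below $a=|J|/|\Omega|-3\vartheta$. Since $a>b$,
part 2 of Theorem \ref{rand} applies.
\end{proof}

\begin{lemma}\label{glue}
Let $\gamma$ be a $C^1$ path and $\chi\in C_c^\infty(\R)$. Suppose that the
estimate of Lemma \ref{annuli}.1 holds on an interval containing
$\operatorname{supp}\chi$. Then
\[
\OO(f,g)(t)=\chi(t)\big(u_f(\gamma(t),t)+u_g(\gamma(t),-t)\big)
\]
extends to a bounded operator from $H\oplus H$ to $L^2(\R)$. If moreover
$\chi=1$ on $J$ and the estimate of Lemma \ref{annuli}.2 holds, then $\OO$
is bounded below on a closed subspace of finite codimension in
$H^o\oplus H^o$.
\end{lemma}

\begin{proof}
By complex conjugation, the assumed estimates also hold for
$u_g(\gamma(t),-t)$. Let $D_t=-i\partial_t$, and let $\mathsf A$ be the
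operator $(f,g)\mapsto(-\Delta f,\Delta g)$. With
$\phi(x,t)=u_f(x,t)+u_g(x,-t)$,
\begin{equation}\label{comm}
(D_t\OO-\OO\mathsf A)(f,g)
=-i\big(\chi'\phi+\chi\,\gamma'\cdot\nabla\phi\big)(\gamma(t),t).
\end{equation}

For an integer $R\ge0$, let $f^R$ be the part of $f$ with $R\le|k|<R+1$,
and put $h_R=\OO(f^R,0)$. By the hypothesis and (\ref{comm}),
\[
\|h_R\|+(R+1)^{-1}\|(D_t-R^2)h_R\|\le C\|f^R\| .
\]
The sum $\sum_R(1+|\tau-R^2|/(R+1))^{-2}$ is bounded uniformly in
$\tau\in\R$. So Plancherel's identity and the Cauchy--Schwarz inequality
give $\|\sum h_R\|^2\le C\sum\|f^R\|^2$. The same holds for $g$, and $\OO$
is bounded.

By (\ref{comm}), $D_t\OO-\OO\mathsf A$ now has norm $O(2^j)$ on the shell
$2^j\le|k|<2^{j+1}$. Let $\Psi$ be a Schwartz function of integral $1$ with
Fourier support in $[-1,1]$. Put $\ell_j=j^22^j$ and define, on that shell,
\[
\widetilde\OO=\int_\R\ell_j\Psi(\ell_j\sigma)\,
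e^{i\sigma D_t}\OO e^{-i\sigma\mathsf A}\,d\sigma .
\]
Then $\|\OO-\widetilde\OO\|\le C/j^2$ on the shell. Hence
$\|\OO-\widetilde\OO\|\le C/j_0$ on the frequencies $|k|\ge2^{j_0}$, to
which we restrict from now on. The image under $\widetilde\OO$ of a mode
has Fourier support within $\ell_j$ of $\pm|k|^2$. For large $j_0$, the
images of the two copies of $H$ are therefore orthogonal, and we may treat
each copy separately. Within one copy, the images of $e_k$ and $e_l$ are
orthogonal unless $||k|-|l||\le C\log^2|k|$.

Decompose $f\in H^o$ as $\sum f^{[p]}$ along the annuli $R_p\le|k|<R_{p+1}$,
where $R_0=2^{j_0}$ and $R_{p+1}=R_p+\log^3R_p$. Put $f^{[p]}=0$ for $p<0$.
Only consecutive annuli interact. So, for every integer $L\ge1$,
\[
\frac1L\sum_{p\in\Z}
\big\|\widetilde\OO(f^{[p]}+\dots+f^{[p+L-1]})\big\|^2
=\|\widetilde\OO f\|^2-\frac2L\Re\sum_p
\ip{\widetilde\OO f^{[p]}}{\widetilde\OO f^{[p+1]}} .
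\]
For fixed $L$ and large $j_0$, each sum of $L$ consecutive pieces belongs
to some $H_R^o$ with $R$ large. The left side is then at least
$\frac c2\|f\|^2$. Thus $\|\widetilde\OO f\|^2\ge(\frac c2-\frac CL)\|f\|^2$.
Choose $L$ large, and then $j_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{obs}]
Choose open intervals $J\Subset J'\Subset(0,T)$ with $|J|>|\Omega|/2$, and
take $N$ large. By the two lemmas, the upper bound in (\ref{two}) holds
almost surely. With probability at least $1/2$, the trace on $J'$ is also
bounded below on a closed subspace of finite codimension. Its kernel
$\mathcal N_0$ is then finite-dimensional. It remains to make the trace on
$(0,T)$ injective, because an injective bounded operator that is bounded
below on such a subspace is bounded below.

Among the $X_{j,i}$, choose a sequence $X^1,X^2,\dots$ with pairwise
disjoint windows $I^1,I^2,\dots$ contained in $(0,T)\setminus J'$. By
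Fubini's theorem, we can fix all the other variables so that the above
property of $J'$ holds, and so that the upper bound holds for almost every
sequence $(X^p)$. Start from one such sequence. Changing $X^p$ changes
$\gamma$ only on $I^p$, and almost every new value preserves the upper
bound on $I^p$, hence on $(0,T)$.

Let $\mathcal N_p$ be the space of solutions whose trace vanishes on
$J'\cup I^1\cup\dots\cup I^p$. Suppose that $\mathcal N_{p-1}$ contains some
$\phi\ne0$. On the middle half of $I^p$, varying $X^p$ translates the path.
Approximate $\phi$ by finite solutions with summable errors. By Fubini's
theorem, for almost every $X^p$ the trace on that half is the function
$\phi(\gamma(t),t)$. If it vanished for almost every $X^p$, then $\phi$
would vanish on an open subset of $\Omega\times(0,T)$, contrary to Theorem
\ref{jaffard}. So we can choose $X^p$, keeping the upper bound, with
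$\dim\mathcal N_p<\dim\mathcal N_{p-1}$. After finitely many changes the
trace is injective.
\end{proof}

\section{Pointwise controllability and the critical time}

Let $(\varphi_l,\lambda_l)$ be the normalized Dirichlet eigenpairs of
$-\Delta$ given by products of sines. For any measurable path, the solution
of (\ref{p1})--(\ref{p3}) is defined by
$y_l''+\lambda_l^2y_l=v(t)\varphi_l(\gamma(t))$. Equivalently, for all
finite solutions $\phi$ of (\ref{hom}), with bilinear pairings,
\begin{equation}\label{dual}
\Big[\ip{\partial_ty}{\phi}-\ip{y}{\partial_t\phi}\Big]_0^t
=\int_0^tv(t')\,\phi(\gamma(t'),t')\,dt' .
\end{equation}

\begin{theorem}\label{main}
Let $\Omega$ be a rectangle, $\omega\subset\Omega$ a non-empty open set and
$T>|\Omega|/2$. There are a path $\gamma\in C^1([0,T];\omega)$ and a
constant $C$ with the following properties.
\begin{enumerate}
\item For $(y^0,y^1)\in V\times L^2(\Omega)$ and $v\in L^2(0,T)$, the
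solution of (\ref{p1})--(\ref{p3}) belongs to
$C([0,T];V)\cap C^1([0,T];L^2(\Omega))$.
\item For all $(y^0,y^1)$ and $(z^0,z^1)$ in $V\times L^2(\Omega)$, there is
$v\in L^2(0,T)$ such that $y(T)=z^0$, $\partial_ty(T)=z^1$ and
\[
\|v\|_{L^2(0,T)}\le C\big(\|(y^0,y^1)\|_{V\times L^2}
+\|(z^0,z^1)\|_{V\times L^2}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take the path of Theorem \ref{obs}. After subtracting a free solution, we
may assume $y^0=y^1=0$. By (\ref{dual}) and the upper bound in (\ref{two}),
the action of $v$ during an interval $I$ produces a state of norm at most
$C\|v\|_{L^2(I)}$ in $V\times L^2(\Omega)$. Together with the strong
continuity of the free group, this gives part 1.

For part 2 we use the Hilbert uniqueness method \cite{Li}. By (\ref{two}),
the linear form
$\phi\mapsto\ip{z^1}{\phi(T)}-\ip{z^0}{\partial_t\phi(T)}$ is bounded by
$C\|(z^0,z^1)\|_{V\times L^2}$ times the $L^2(0,T)$ norm of the trace of
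$\phi$. It therefore equals $\int_0^Tv(t)\phi(\gamma(t),t)\,dt$ for some $v$
with the stated bound. By (\ref{dual}), this $v$ is the required control.
\end{proof}

The time cannot be lowered. The proof is a dimension count in the manner of
Landau \cite{La}.

\begin{theorem}\label{neg}
Let $T<|\Omega|/2$, and let $\gamma:[0,T]\to\overline\Omega$ have bounded
variation. Then some data in $V\times L^2(\Omega)$ cannot be brought to
rest at time $T$ by any $v\in L^2(0,T)$.
\end{theorem}

\begin{proof}
Suppose the contrary. By (\ref{dual}), the finite solutions whose trace has
norm at most $1$ form a weakly bounded set, hence a bounded one. So the
lower bound in (\ref{two}) holds.

Choose $\vartheta>0$ with $(1+2\vartheta)T<|\Omega|/2$, and let $\lambda$ be
large. Let $\Pi$ be the projection of $L^2(0,T)$ on the functions
$e^{i\tau t}$ with $\tau\in\frac{2\pi}T\Z$ and
$-\vartheta\lambda\le\tau\le(1+\vartheta)\lambda$. For
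$\lambda_l\le\lambda$, put $h_l(t)=e^{i\lambda_lt}\varphi_l(\gamma(t))$.

The function $\varphi_l\circ\gamma$ is bounded uniformly in $l$ and has
variation $O(\sqrt\lambda)$. Extend it by constants, and let $b_l$ be its
moving average over a length $\lambda^{-3/4}$. Then
$\|\varphi_l\circ\gamma-b_l\|_{L^2}^2\le C\lambda^{-1/4}$ and
$|b_l'|\le C\lambda^{3/4}$. Integration by parts and Parseval's identity
give
\[
\|(1-\Pi)(e^{i\lambda_lt}b_l)\|^2
\le C\lambda^{-1}+C\lambda^{-2}\|b_l'\|_{L^2}^2\le C\lambda^{-1/2}.
\]
Hence $\|(1-\Pi)h_l\|^2\le C\lambda^{-1/4}$.

There are $(1+o(1))|\Omega|\lambda/4\pi$ eigenvalues $\lambda_l\le\lambda$,
while $\Pi$ has rank at most $(1+2\vartheta)T\lambda/2\pi+1$. So the
sequences $(a_l)$ with $\Pi\sum a_lh_l=0$ form a space of dimension at
least $c\lambda$. On this space, the map $(a_l)\mapsto\sum a_lh_l$ has
squared Hilbert--Schmidt norm at most $C\lambda^{3/4}$. Thus some unit
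sequence satisfies $\|\sum a_lh_l\|^2\le C\lambda^{-1/4}$. This contradicts
the lower bound as $\lambda\to\infty$.
\end{proof}

\begin{remark}\label{fixed}
The motion is necessary. Given finitely many fixed points, Dirichlet's
approximation theorem provides integers $m\ge1$ for which
$\sin(m\pi x_1/L_1)$ is arbitrarily small at all of them. The inverse
inequality then fails on single modes. So finitely many fixed points never
give exact controllability in the energy space, whatever the time.
\end{remark}

\begin{remark}
Take $g=0$ in (\ref{fg}). Theorem \ref{obs} and the proof of Theorem
\ref{neg} then give the same conclusions in $L^2(\Omega)$, with the same
critical time, for the Schr\"odinger equation
\[
i\,\partial_ty+\Delta y=v(t)\,\delta_{\gamma(t)},\qquad
y=0\ \text{ on }\partial\Omega .
\]
For both equations the speed of our path is bounded, but it may be large.
We do not know whether the path can be taken slow, or of class $C^\infty$.
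\end{remark}

\end{document}
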